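\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\eps{\varepsilon}
\def\P{\mathrm{Pr}}
\def\Net{{\cal N}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\one{\mathbf{1}}
\newcommand{\htss}{\textit{htss}}
\newcommand{\pf}{\medskip\noindent{\sc Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Sharp Delay Exponents for Networks with Heavy-Tailed and
$k$-Wise Independent Cross Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the end-to-end delay bounds of Liebeherr, Burchard and
Ciucu for heavy-tailed self-similar (\htss) traffic can be improved if the
cross traffic at any $k$ nodes of a path is known to be independent. A fluid
flow crosses $N$ stable workconserving links, and all traffic has an \htss\
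envelope with tail index $\alpha\in(1,2)$ and Hurst parameter $H$. Let
$\beta=\alpha(1-H)$. For every fixed $k$ and every fixed violation
probability below $1/2$, we show that the worst-case delay quantile is of
order $N^{\max\{1/\beta,\,1+1/(k\beta)\}}$, up to logarithmic factors. The
main contribution is the lower bound, in which cross traffic has priority.
For $H=1/\alpha$ it is attained with ordinary compound Poisson Pareto traffic
at every node. The inputs are jointly stationary and ergodic, and the entire
inputs of any $k$ nodes are exactly independent. For such traffic, $k$-wise
independence guarantees the delay exponent of full independence if and only if
$k\ge 1/(2-\alpha)$.
\end{abstract}

\section{Introduction}

Bursts on many time scales have been a recognized feature of network traffic
since the measurement studies of the 1990s \cite{Leland}, and the effect of
heavy-tailed bursts on a single queue is well understood. On a path with many
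queues, delays also depend on how the bursts at different nodes are related.
This relation is seldom known, and an analysis usually assumes either full
independence or nothing at all.

The choice matters already for light tails. For exponentially bounded traffic,
delay bounds for $N$ nodes grow linearly under independence \cite{Fidler}, and
as $N\log N$ without it \cite{CBL,BLC}. Bounds for fractional Brownian cross
traffic are given in \cite{Rizk}. Liebeherr, Burchard and Ciucu \cite{LBC}
extended the stochastic network calculus to heavy tails by means of the {\em
\htss\ envelope}, which has a tail index $\alpha$ and a Hurst parameter $H$.
With $\beta=\alpha(1-H)$, and without any independence, they bounded the delay
quantiles of a fluid flow by
\begin{equation}\label{eq:LBC}
O\bigl(N^{1+2/\beta}(\log N)^{1/\beta}\bigr)\,.
\end{equation}
They compared this with a lower bound $\Omega(N^{1+1/\beta})$ for Pareto
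packets that keep their size at all nodes, where $\beta=\alpha-1$, and they
expected slower growth for independent nodes. Under full independence one
large burst is typically responsible for a large delay
\cite{BaccelliFoss,HamblyMartin}, which for $\beta<1$ suggests the order
$N^{1/\beta}$. Thus, with heavy tails, an independence assumption is worth a
power of $N$.

It is therefore natural to ask how much of this gain survives a weaker
assumption. One may have good evidence that the traffic at any two or three
links is independent, and none about the joint law at all links. Existing
analyses with partial independence \cite{Ciucu09,BNS} divide the processes
into mutually independent groups, and do not cover this situation. For the
related problem of last passage percolation, arbitrary couplings of weights
with a given marginal law are studied in \cite{Meilijson}. Closest to our
question is the work of Benjamini, Gurel-Gurevich and Peled \cite{BGP}. They
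show that $k$-wise independent percolation on a lattice can have an infinite
cluster at any positive density. For delays we need a quantitative statement
with the right exponent, and we need independence of whole arrival processes,
each of which consists of infinitely many random variables.

This paper finds the delay exponent when the cross traffic processes at any
$k$ nodes are independent. For fixed $k$, the worst-case quantiles grow, up to
logarithmic factors, as
\begin{equation}\label{eq:main}
N^{\max\left\{\frac1\beta,\ 1+\frac1{k\beta}\right\}}\,.
\end{equation}
The exponent for $k=1$ is that of the lower bound quoted above, and our
interest is in $k\ge2$. If $\beta\le1/2$, pairwise independence already gives
the exponent of full independence. The required $k$ diverges as $\beta$
approaches one, and for $\beta\ge1$ no fixed $k$ suffices. The lower bound
uses priority for the cross traffic, which is the case modeled by the leftover
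service curve of \cite{LBC}. It holds for every $H\in(0,1)$. For $H=1/\alpha$
it holds with a prescribed compound Poisson Pareto source at each node. An
observer who records the cross traffic at any $k$ nodes for all time then sees
the inputs of $k$ independent M/G/1 queues. Hence, even complete knowledge of
the joint law at every $k$ nodes cannot lower the exponent in
Eq.~(\ref{eq:main}).

The lower bound rests on a random $N\times N$ array of bits. Any $k$ of its
rows are i.i.d.\ with a density of ones close to $N^{-1/k}$, and yet a slowly
varying path meets a one in most rows. We plant a path that is random on all
scales, and then erase its traces in about $\log_2k$ rounds. Each round
squares the side of the array and doubles the order of independence. The
pigeonhole argument behind the doubling is that of the $(u\,|\,u+v)$
construction in \cite[Lemma~22]{BGP}. To obtain the sharp exponent, we replace
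the linear codes used there by a small perturbation that is spread over the
whole array.

In Section~\ref{sec:model} we describe the network and two traffic sources.
Section~\ref{sec:upper} derives a network service curve and the upper bound.
In Section~\ref{sec:array} we construct the array, and in
Section~\ref{sec:lower} we turn it into cross traffic.
Section~\ref{sec:scaling} discusses the resulting scaling laws, and
Section~\ref{sec:conclusion} concludes. Two technical lemmas are proved in the
appendix.

\section{Cross Traffic with Limited Independence}\label{sec:model}

We use the fluid model of \cite{LBC}. A through flow traverses $N\ge2$
workconserving links of capacity $C$, which are empty at time $0$. Its
cumulative arrivals are $A_0$, its departures from node $n$ are $D_n$, and
$D_0=A_0$. Cross traffic $A_n$ enters at node $n$ and leaves after that node.
Arrival processes are nondecreasing and left-continuous, they vanish for
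$t\le0$, and $A_n(s,t)=A_n(t)-A_n(s)$. The end-to-end delay is
\[
W(t)=\inf\{w\ge0:\ A_0(t-w)\le D_N(t)\}\,.
\]
Fix $\alpha\in(1,2)$, $H\in(0,1)$, $K>0$, and rates $r_0,r_c>0$ with
$r_0+r_c<C$. Set $\beta=\alpha(1-H)$. The cross traffic satisfies the \htss\
envelope
\begin{equation}\label{eq:htss}
\P\bigl(A_n(s,t)>r_c(t-s)+\sigma(t-s)^H\bigr)\le K\sigma^{-\alpha}
\qquad(0\le s\le t,\ \sigma>0)\,,
\end{equation}
and $A_0$ satisfies the same bound with $r_0$ in place of $r_c$.

Let $\Net(N,k)$ be the class of such networks in which any $k$ or fewer of the
processes $A_1,\dots,A_N$ are independent. The through flow may depend on the
cross traffic in any way. We write $x\lesssim y$ if $x$ is at most a constant
multiple of $y$. Constants may depend on $k$ and on the fixed parameters of
the links and sources, but not on $N$, $t$, $\sigma$ or $w$.

For the lower bounds we use two standard sources. Given $\ell\ge1$, each has a
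Poisson process of {\em long bursts}, whose intensity we denote by $\nu_\ell$.

\medskip\noindent
$\bullet$~{\it Pareto source:} Bursts arrive as a Poisson process of intensity
$\nu$. Their sizes are i.i.d.\ with $\P(X>x)=(x/b)^{-\alpha}$ for $x\ge b$. A
burst is long if its size is at least $C\ell$. The law of this source does not
depend on $\ell$.

\medskip\noindent
$\bullet$~{\it Session source:} Sessions start according to a stationary
Poisson process of intensity
\[
\nu_\ell=\frac{r_c}{8C}\min\{1,KC^{-\alpha}\}\,\ell^{-1-\beta}\,.
\]
Each transmits at rate $C$ for a time $\ell$, and each counts as a long burst.

\medskip
\begin{lemma}{\sc Envelopes of the Sources. }\label{lm:sources}
The Pareto source satisfies Eq.~(\ref{eq:htss}) with $r_c=\nu E[X]$,
$H=1/\alpha$ and $K=2\nu b^\alpha/(2-\alpha)$. The session source satisfies
Eq.~(\ref{eq:htss}) for any given $r_c,H,K$ and every $\ell\ge1$.
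\end{lemma}

\pf Let $A$ be the arrivals in an interval of length $u$. For the Pareto
source, apply the union bound to bursts larger than $x$ and Chebyshev's
inequality to the others. This gives
\[
\P(A>r_cu+x)\le\nu u\Bigl(\P(X>x)+\frac{E[X^2;X\le x]}{x^2}\Bigr)
\le\frac{2\nu b^\alpha}{2-\alpha}\,u\,x^{-\alpha}\,,
\]
and we set $x=\sigma u^{1/\alpha}$.

For the session source, let $\theta=r_c/C$ and $\rho=\nu_\ell\ell\le\theta/8$.
We have $A\le C\min\{u,\ell\}Y$, where $Y$ is Poisson with mean
$m=\rho(1+u/\ell)$. If $u\le\ell$, then $E[Y^\alpha]\le E[Y^2]\le4\rho$. If
$v=u/\ell>1$, then $m\le2\rho v$, and $x^\alpha\le e^x$ yields
\[
E\bigl[(Y-\theta v)_+^\alpha\bigr]\le e^{-\theta v}E[Ye^Y]
=e\,m\,e^{(e-1)m-\theta v}\le2e\rho\,v\,e^{-\theta v/2}\le4\rho/\theta\,.
\]
Since $\min\{u,\ell\}\le\ell^{1-H}u^H$, in both cases
$E[(A-r_cu)_+^\alpha]\le(4\rho/\theta)C^\alpha\ell^\beta u^{\alpha H}\le
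Ku^{\alpha H}$. Markov's inequality completes the proof.
\epf

The Pareto source is always used with the parameters of
Lemma~\ref{lm:sources}, so that $\beta=\alpha-1$. Both sources then satisfy,
uniformly in $\ell\ge1$,
\begin{equation}\label{eq:nu}
\nu_\ell\gtrsim\ell^{-1-\beta}\,.
\end{equation}
If cross traffic has preemptive priority, a long burst that starts at time
$s\ge0$ {\em blocks} its node during $[s,s+\ell]$, that is, no through traffic
is served there in this interval.

\section{A Network Service Curve}\label{sec:upper}

In this section we prove the upper bound. We sort bursts by their size, as is
done for greedy lattice animals \cite{Martin}, and count how many bursts of
each size a bit can meet. Independence enters only through $k$-th factorial
moments, as in \cite{SSS}.

\medskip
\begin{lemma}{\sc Ones on a Monotone Path. }\label{lm:chain}
Consider a random array of bits with $N$ rows and $m$ columns. Assume that any
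$k$ rows are independent, and that each entry is one with probability at most
$\rho$. Let $Y$ be the largest number of ones among entries
$(1,i_1),\dots,(N,i_N)$ with $i_1\le\dots\le i_N$. Then, for every integer
$1\le g\le\min\{N,m\}$,
\[
E\bigl[(Y-2kg)_+\bigr]\le g^{2-2k}(4Nm\rho)^k\,.
\]
\end{lemma}

\pf Cut the array into $g\times g$ boxes, each with at most $2N/g$ rows and
$2m/g$ columns. For a box, let $U$ be the number of rows that have a one in
the box. Then $U\le k-1+\binom Uk$ and
$E\binom Uk\le(2N/g)^k(2m\rho/g)^k$. A monotone path visits fewer than $2g$
boxes. Hence $Y-2kg$ is at most the sum of $\binom Uk$ over all $g^2$ boxes.
\epf

Let $\mu=(C-r_0-r_c)/3$ and $R=r_0+\mu$. For $n\ge1$ define
\[
B_n(t)=\sup_{0\le s\le t}\{A_n(s,t)-(r_c+\mu)(t-s)\}\,,
\]
define $B_0$ in the same way with $r_0$, and set $B_n(t)=0$ for $t<0$. The
sample path bound in \cite[Lemma~1]{LBC} states that the \htss\ envelope
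implies
\begin{equation}\label{eq:backlog}
\P(B_n(t)>\sigma)\le\tilde K\sigma^{-\beta}\qquad(t\ge0,\ \sigma>0)\,,
\end{equation}
where $\tilde K$ depends only on $\mu$ and the parameters of the envelope.

\medskip
\begin{theorem}{\sc Upper Bound. }\label{th:upper}
Fix $k\ge1$. Let $\Lambda_N=(\log N)^{2k-1}$ if $\beta=1-1/k$, and
$\Lambda_N=1$ otherwise. Set
\[
\Psi(\sigma)=N\sigma^{-\beta}+\Lambda_N\,N\,(\sigma/N)^{-k\beta}\,.
\]
Every network in $\Net(N,k)$ satisfies, for all $t\ge0$ and $\sigma,w>0$,
\[
\P\Bigl(D_N(t)<\inf_{0\le s\le t}\{A_0(s)+[R(t-s)-\sigma]_+\}\Bigr)
\lesssim\Psi(\sigma)\,,\qquad \P(W(t)>w)\lesssim\Psi(w)\,.
\]
\end{theorem}

\pf Fix $t$, and let
\[
\Gamma(\tau)=\sup\Bigl\{\sum_{n=1}^NB_n(t_n):\
t-\tau\le t_1\le\dots\le t_N\le t\Bigr\}\,.
\]
We first show that
\begin{equation}\label{eq:window}
\P\bigl(\Gamma(2\sigma/\mu)>\sigma\bigr)\lesssim\Psi(\sigma)\,.
\end{equation}
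By adding nodes without cross traffic we may assume here that $N\ge4k$. Let
$J=\lfloor\log_2(N/2k)\rfloor$ and $x_j=2^j\sigma/(8N)$ for $0\le j\le J$.
Cover $[t-2\sigma/\mu,t]$ by consecutive intervals of length $x_j/(r_c+\mu)$.
Their number $m_j$ satisfies $N2^{-j}\le m_j\lesssim N2^{-j}$. The array of
level $j$ has a one in position $(n,i)$ if $B_n$ exceeds $x_j$ at the right
endpoint of the $i$-th interval. Since $B_n$ decreases at rate at most
$r_c+\mu$, this happens whenever $B_n>2x_j$ somewhere in the interval. Let
$Y_j$ be the quantity of Lemma~\ref{lm:chain} for this array.

By Eq.~(\ref{eq:backlog}), the array of level $J$ contains a one with
probability $\lesssim N\sigma^{-\beta}$. If it does not, then
$B_n\le2x_0+\sum_{j<J}2x_j\one\{B_n>2x_j\}$ throughout the window, and so
\[
\Gamma(2\sigma/\mu)\le\frac\sigma4+\sum_{j<J}2x_jY_j\,.
\]
Choose $\theta_j>0$ with $\sum_{j<J}\theta_j\le1/2$, and let
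$g_j=\lceil\theta_jN2^{-j}/k\rceil$. Then $\sum_{j<J}2^jkg_j\le N$. This
implies $g_j\le\min\{N,m_j\}$ and $\sum_{j<J}2x_j\cdot2kg_j\le\sigma/2$. By
Markov's inequality and Lemma~\ref{lm:chain},
\begin{align}
\P\Bigl(\sum_{j<J}2x_j(Y_j-2kg_j)_+>\frac\sigma4\Bigr)
&\le\sum_{j<J}\frac{2^j}{N}\,g_j^{2-2k}
\bigl(4Nm_j\tilde Kx_j^{-\beta}\bigr)^k\notag\\
&\lesssim N(\sigma/N)^{-k\beta}\sum_{j<J}\theta_j^{2-2k}\,2^{j\chi}\,,
\label{eq:levels}
\end{align}
where $\chi=k-1-k\beta$. If $\chi<0$, take $\theta_j=\frac14(j+1)^{-2}$, and
the last sum is bounded. If $\chi=0$, take $\theta_j=1/(2J)$, and the sum is
$\lesssim J^{2k-1}$. If $\chi>0$, take $\theta_j=\frac14(J-j)^{-2}$. The sum
is then $\lesssim N^\chi$, so Eq.~(\ref{eq:levels}) is
$\lesssim(N\sigma^{-\beta})^k$. This is at most $N\sigma^{-\beta}$ unless
$N\sigma^{-\beta}>1$, in which case there is nothing to prove. We have shown
Eq.~(\ref{eq:window}).

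Apply Eq.~(\ref{eq:window}) to $\sigma,2\sigma,4\sigma,\dots$. Outside an
event of probability $\lesssim\Psi(\sigma)$, it follows that
$\Gamma(\tau)\le\sigma+\mu\tau$ for all $\tau\ge0$. Let $t_N=t$, and let
$t_{n-1}$ be the last time, no later than $t_n$, at which node $n$ is empty.
Since the node is workconserving,
\[
D_n(t_n)\ge D_{n-1}(t_{n-1})+\bigl[C(t_n-t_{n-1})-A_n(t_{n-1},t_n)\bigr]_+\,.
\]
We add these inequalities and use $C-r_c-\mu=R+\mu$. Outside the exceptional
event,
\[
D_N(t)\ge A_0(t_0)+\bigl[(R+\mu)(t-t_0)-\Gamma(t-t_0)\bigr]_+
\ge A_0(t_0)+[R(t-t_0)-\sigma]_+\,.
\]
This is the first claim. For the second, take $\sigma=Rw/2$. The right hand
side is at least $A_0(t-w)$ if $t_0\ge t-w$, and also if $t_0<t-w$ and
$B_0(t-w)\le Rw/2$. Now apply Eq.~(\ref{eq:backlog}) to $B_0$.
\epf

\section{Arrays with a Hidden Path}\label{sec:array}

The second term of $\Psi$ corresponds to a bit that meets a burst of duration
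about $w/N$ at nearly every node. We now show that such an alignment can be
hidden from every set of $k$ nodes.

Fix $k\ge1$, $\eta\in(0,1)$ and a real number $q>1$. In this section,
constants depend only on $k$ and $\eta$. An {\em $(N,M,\Delta)$-array} is a
random array of bits with $N$ rows and $M$ columns, together with a random
column $z_n$ for each row $n$, such that:
\begin{itemize}
\item[(A1)] the entries in any $k$ or fewer rows are independent, and each is
one with probability $1/q$;
\item[(A2)] $\sum_n|z_n-z_{n-1}|\le\Delta N$;
\item[(A3)] the expected number of zeros among the entries $(n,z_n)$ is at
most $\eta N$.
\end{itemize}
We want $M$ to be as small as possible.

\subsection{At Most Three Independent Rows}

For small $k$ we can use random polynomials over a finite field, following
Joffe \cite{Joffe}.

\medskip
\begin{lemma}{\sc Algebraic Arrays. }\label{lm:three}
If $k\le3$, then for every $N$ and $q$ there is an $(N,M,1)$-array with
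$M\lesssim q^k$.
\end{lemma}

\pf Choose a prime $P\lesssim q$ with $P\ge q\log(2/\eta)$. Each row consists
of $\lceil\log(2/\eta)\rceil P^{k-1}$ segments of $P$ columns. Number the rows
from zero, and write $n=bP+v$ with $0\le v<P$. We call $b$ the group of the
row. For segment $i$, let
\[
U_n(i)=x_0(b,i)+\sum_{j=1}^{k-1}x_j(i)\,v^j\pmod P\,,
\]
where all coefficients are independent and uniform modulo $P$. Within a group,
these values are uniform and $k$-wise independent. Among at most three rows,
at most one group occurs more than once, and a row that is alone in its group
is masked by its own $x_0(b,i)$. Hence the $U_n(i)$ are i.i.d.\ uniform as $n$
ranges over any $k$ rows and $i$ over all segments.

For each row and segment, draw a word of $P$ independent bits of mean $1/q$.
Rotate it cyclically so that its first one, if there is any, lands in position
$U_n(i)$. An independent uniform rotation preserves the law of the word, so
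(A1) holds.

With probability at least $1-\eta/2$, some segment $i$ has
$x_1(i)=\dots=x_{k-1}(i)=0$. In that case let $z_n$ be position $U_n(i)$ of
the first such segment, and otherwise let $z_n$ be constant. The path moves
only between groups, and by less than $P$, which gives (A2). A word has no one
with probability $(1-1/q)^P\le\eta/2$, which gives (A3).
\epf

For $k=4$ this argument fails, since two rows from each of two groups can
detect the shared coefficients. The rest of the section proves the following
result.

\medskip
\begin{theorem}{\sc Hidden Path. }\label{th:array}
Fix $k\ge1$ and $\eta\in(0,1)$. For every $q>1$ and every power of two
$N\ge2$, there is an $(N,M,\log_2N)$-array with
\[
M\lesssim\max\bigl\{N,\ \bigl(q\log^3(2q)\bigr)^k\bigr\}\,.
\]
\end{theorem}

\medskip
We first construct a {\em signed} density that has exactly the marginals
required by (A1). We then show that its negative part is negligible, and
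finally remove the negative part without changing these marginals.

\subsection{Dyadic Paths}

Let $m$ be a power of two, and let $[m]=\{0,\dots,m-1\}$. A dyadic interval is
a set $\{i2^l,\dots,(i+1)2^l-1\}$. A map $z:[m]\to[m]$ is a {\em dyadic path}
if it sends each dyadic interval into a dyadic interval of the same length. In
a dyadic interval of $N$ rows, there are $N2^{-l}$ consecutive pairs whose
smallest common dyadic interval has length $2^l$. On such an interval, a
dyadic path therefore satisfies (A2) with $\Delta=\log_2N$.

The {\em random dyadic path} is
\[
\iota(n)=\sum_{0\le l<\log_2m}2^l\,\xi_{l,\lfloor n/2^l\rfloor}\,,
\]
where the $\xi_{l,i}$ are independent fair bits. For $T\subseteq[m]$, define
$\Pi(T)=\Pi_m(T)$ by letting $\log_2\Pi(T)$ be the number of dyadic intervals
of length less than $m$ that meet $T$. The values of $\iota$ on $T$ determine
that many of the bits $\xi_{l,i}$. Hence
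\begin{equation}\label{eq:spread}
\P(\iota\text{ takes prescribed values on }T)\le1/\Pi(T)\,.
\end{equation}
We have $\Pi(\emptyset)=1$, $\Pi(\{n\})=m$, and
\begin{equation}\label{eq:submod}
\Pi(T\cup U)\le\Pi(T)\Pi(U)\,,\qquad
\Pi(T\cup U)\le\Pi(T)\Pi(U)/m\quad\text{if }T\cap U\ne\emptyset\,.
\end{equation}
Moreover,
\begin{equation}\label{eq:extend}
\sum_{n\notin T}\frac{\Pi(T)}{\Pi(T\cup\{n\})}\le\max\{1,\ |T|\log_2m\}\,.
\end{equation}
For $T=\emptyset$ the sum is one. Otherwise, the term for $n$ equals $2^{-l}$,
where $2^l\ge2$ is the length of the smallest dyadic interval that contains
$n$ and meets $T$. At most $|T|2^l$ rows $n$ have a given value of $l$, which
proves Eq.~(\ref{eq:extend}).

\subsection{Doubling the Independence}

We describe the law of an array by its density with respect to independent
bits $X_u$ of mean $1/q$, where $u$ ranges over the positions. Expectations
and norms of functions of an array refer to these independent bits. With
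$\psi_u=qX_u-1$, every function has a unique expansion
\[
f=\sum_\z c_f(\z)\prod_{u\in\z}\psi_u
\]
over sets $\z$ of positions. For a set $S$ of rows, the conditional
expectation $E_Sf$ given these rows keeps the terms for which $\z$ lies in the
rows $S$. The projection ${\sf P}_sf$ keeps the terms for which $\z$ meets at
most $s$ rows. We call $f$ {\em $s$-flat} if $E_Sf=1$ for all $|S|\le s$, or
equivalently, if ${\sf P}_sf=1$. A law satisfies (A1) exactly when its density
is $k$-flat.

Define $J$ by $2^{J-1}\le k<2^J$, and let $\lambda=2J/\eta$. Let $M=2^L$,
where $L$ is a positive multiple of $2^J$, and let $Q=M^{1/k}$. For
$0\le j\le J$ set
\[
m_j=M^{2^{j-J}}\,,\qquad s_j=\lfloor k\,2^{j-J}\rfloor\,.
\]
Then $s_0=0$, $s_1=1$, $s_J=k$, and
\begin{equation}\label{eq:scales}
m_j=m_{j-1}^2\,,\qquad s_{j-1}=\lfloor s_j/2\rfloor\,,\qquad Q^{s_j}\le m_j\,.
\end{equation}

We define functions $F_j$ of an $m_j\times m_j$ array. The first one plants
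ones along a random dyadic path,
\[
F_0=E_\iota\prod_{n\in[m_0]}\bigl(1+\psi_{(n,\iota(n))}\bigr)\,,
\]
where $E_\iota$ denotes the average over the path. For $j\ge1$, write
$m=m_{j-1}$, $F=F_{j-1}$ and $G=G_j={\sf P}_{s_j}F_{j-1}-1$. Divide the
$m_j\times m_j$ array into $m$ {\em bands} of $m$ rows, and each band into $m$
square {\em tiles}. Let $F^{b,i}$ and $G^{b,i}$ be the values of $F$ and $G$
on tile $i$ of band $b$. With $\iota$ the random dyadic path on $[m]$, set
\begin{align}
F_j={}&\int_0^{\lambda/m}\frac{m}{(1+x)^{m+1}}\;
E_\iota\prod_{b\in[m]}\Bigl(F^{b,\iota(b)}
\prod_{i\ne\iota(b)}\bigl(1-xG^{b,i}\bigr)\Bigr)\,dx\notag\\
&+\Bigl(1+\frac\lambda m\Bigr)^{-m}
\prod_{b,i\in[m]}\Bigl(1-\frac\lambda mG^{b,i}\Bigr)\,.
\label{eq:double}
\end{align}
The weights add up to one. Thus $F_j$ is a mixture of products over tiles, and
each factor has mean one. The tiles on the path $\iota$ carry the previous
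construction. The other tiles carry a weak negative image of what $s_j$ rows
can see of it. In the last term no tile is on the path, and its weight is at
most $1/\lambda$.

\medskip
\begin{lemma}{\sc Doubling. }\label{lm:flat}
$F_j$ is $s_j$-flat for $0\le j\le J$.
\end{lemma}

\pf For $j=0$ this says that $EF_0=1$. Let $j\ge1$ and $|S|\le s_j$. By
Eq.~(\ref{eq:scales}), there is a band $b$ such that every other band contains
at most $s_{j-1}$ rows of $S$. On the tiles of the other bands, $E_SF=1$ and
$E_SG=0$ by induction, so these bands contribute the factor one for all $x$
and $\iota$. In band $b$, let $g_i=E_SG^{b,i}$. Then $E_SF^{b,i}=1+g_i$, since
$|S|\le s_j$. Put
\[
\varphi(x)=\prod_{i\in[m]}\frac{1-xg_i}{1+x}\,,\qquad\text{so that}\qquad
-\varphi'(x)=\frac1{(1+x)^{m+1}}\sum_i(1+g_i)\prod_{i'\ne i}(1-xg_{i'})\,.
\]
As $\iota(b)$ is uniform on $[m]$, Eq.~(\ref{eq:double}) gives
$E_SF_j=-\int_0^{\lambda/m}\varphi'(x)\,dx+\varphi(\lambda/m)=\varphi(0)=1$.
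\epf

\subsection{Size of the Correction}

The factors $1-xG$ can be negative. To show that they rarely are, we bound the
coefficients of $F_j$. For a set $S$ of rows and a set $\y$ of positions in
these rows, let $\Sigma_f(\y,S)$ be the sum of $|c_f(\z)|$ over all
$\z\supseteq\y$ that lie in the rows $S$.

\medskip
\begin{lemma}{\sc Coefficient Bound. }\label{lm:coef}
There is a constant $a=a(k,\eta)\ge1$ with the following property. If
$0\le j\le J$, $|S|\le2k$, and $T\subseteq S$ is the set of rows met by $\y$,
then
\begin{equation}\label{eq:coef}
\Sigma_{F_j}(\y,S)\le a^{\max\{1,|\y|\}}\;Q^{-|\y|}\,\omega_{m_j}(T)\,,
\qquad\text{where}\quad\omega_m(T)=\frac{Q^{|T|}}{\Pi_m(T)}\,.
\end{equation}
\end{lemma}

\pf We use induction on $j$, and increase $a$ in each of the $J$ steps. The
coefficient $c_{F_0}(\z)$ is the probability that $\z$ lies on the random
path. Hence $\Sigma_{F_0}(\y,S)$ vanishes unless $|\y|=|T|$, and it is at most
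$4^k/\Pi(T)$ by Eq.~(\ref{eq:spread}).

Assume Eq.~(\ref{eq:coef}) for $F=F_{j-1}$, and consider one product in the
mixture of Eq.~(\ref{eq:double}). Different tiles involve different variables,
so $\Sigma(\y,S)$ is the product of the corresponding sums for the tiles.
Bands that miss $S$ contribute one. Call a tile {\em occupied} if it meets
$\y$. An unoccupied tile contributes at most $a$ if it is on the path, and at
most $1+\lambda a/m$ otherwise. Together, the unoccupied tiles contribute at
most $(ae^{\lambda a})^{2k}$.

Suppose that an occupied tile contains the part $\y'$ of $\y$, with row set
$T'$. If it is on the path, it contributes at most
$(a/Q)^{|\y'|}\omega_m(T')$. If it is off the path, it contributes at most
$\lambda/m$ times this amount, and it contributes zero unless $|T'|\le s_j$.
For such a set $T'$, and any set $U$ of rows in the same band,
\begin{equation}\label{eq:merge}
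\omega_m(U)\cdot\frac{\omega_m(T')}m\le\omega_m(U\cup T')\,.
\end{equation}
Indeed, for disjoint sets this follows from the first part of
Eq.~(\ref{eq:submod}). For intersecting sets it follows from the second part
and from $Q^{|U\cap T'|}\le Q^{s_j}\le m^2$.

Let $\bar T$ be the set of bands that meet $T$, and let $T_b$ be the part of
$T$ in band $b$. Let $I\subseteq\bar T$ be the set of bands in which an
occupied tile is on the path. In each band of $\bar T$, start with the
occupied tile on the path if there is one, and with any occupied tile
otherwise. Absorb the remaining occupied tiles one at a time by
Eq.~(\ref{eq:merge}). It follows that the occupied tiles contribute at most
\[
(\lambda a/Q)^{|\y|}\;m^{-|\bar T\setminus I|}\prod_{b\in\bar T}\omega_m(T_b)\,.
\]
Now average over the mixture. There are at most $2^{|\y|}$ possibilities for
the set of occupied tiles on the path. By Eq.~(\ref{eq:spread}), each has
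probability at most $1/\Pi_m(I)$, and by Eq.~(\ref{eq:submod}),
$\Pi_m(I)\,m^{|\bar T\setminus I|}\ge\Pi_m(\bar T)$. Finally,
$\Pi_{m^2}(T)=\Pi_m(\bar T)\prod_b\Pi_m(T_b)$ by the definition of $\Pi$. We
obtain
\[
\Sigma_{F_j}(\y,S)\le(ae^{\lambda a})^{2k}\,(2\lambda a)^{|\y|}\,
Q^{-|\y|}\,\omega_{m_j}(T)\,,
\]
which is Eq.~(\ref{eq:coef}) with a larger constant.
\epf

\begin{lemma}{\sc Moment Bound. }\label{lm:moment}
Let $p\ge2$ be an even integer, and assume that
\begin{equation}\label{eq:Qlarge}
Q\ge64\,a^2\lambda^2k\,L\,p^2q\,.
\end{equation}
Then $\|G_j\|_p\le m_{j-1}/(2\lambda)$ for $1\le j\le J$, and
$\|E_SF_J-1\|_p^2\le4^kaM^4$ for $|S|\le2k$.
\end{lemma}

\pf Let $Q_0=8ap^2q\le Q$. Let ${\cal F}$ be a family of nonempty sets of at
most $2k$ rows. Let $f$ consist of those terms of one of the functions $F_i$
whose row set belongs to ${\cal F}$. If $\z$ has row set $S\in{\cal F}$, and
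$\y$ has row set $T\subseteq S$, then $|\z|\ge|S|$ and $|\y|\ge|T|$. Applying
Lemma~\ref{lm:coef} once to $\z$ and once to $\y$ gives
\[
|c_f(\z)|\,(8p^2q)^{|\z|}\le\frac{Q_0^{|S|}}{\Pi(S)}\,,\qquad
q^{|\y|}\,\Sigma_f(\y,S)\le a\,\frac{Q_0^{|T|}}{\Pi(T)}\,.
\]
We insert these bounds into Lemma~\ref{lm:hyper} from the appendix, using the
first for one factor of $c_f(\z)^2$ and the second for the sum of the other.
This yields
\begin{equation}\label{eq:fp}
\|f\|_p^2\le a\max_T\ \frac{Q_0^{|T|}}{\Pi(T)}
\sum_{S\in{\cal F},\,S\supseteq T}\frac{Q_0^{|S|}}{\Pi(S)}\,.
\end{equation}
For the second claim, ${\cal F}$ has at most $4^k$ members, and
$Q_0^{4k}\le M^4$.

For $f=G_j$, the family consists of the nonempty sets of at most $s=s_j$ rows
in an array of side $m=m_{j-1}$, and only $|T|\le s$ matters. By repeated use
of Eq.~(\ref{eq:extend}), the sum in Eq.~(\ref{eq:fp}) is at most
\[
\frac{Q_0^{|T|}}{\Pi(T)}\sum_{i=0}^{s-|T|}(kLQ_0)^i
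\le\frac{2(kLQ_0)^s}{\Pi(T)}\,.
\]
Also $Q_0^{|T|}\le\Pi(T)^2$. This is trivial for $T=\emptyset$, and otherwise
it follows from $Q^s\le m^2$ and $\Pi(T)\ge m$. Since $s\ge1$ and
$kLQ_0\le Q/(8a\lambda^2)$, we conclude that
\[
\|G_j\|_p^2\le2a(kLQ_0)^s\le\frac{Q^s}{4\lambda^2}\le\frac{m^2}{4\lambda^2}\,.
\]
\epf

\subsection{Proof of Theorem~\ref{th:array}}

Take $p=6(k+1)^2L$. Then Eq.~(\ref{eq:Qlarge}) asks that $M^{1/k}/L^3$ be at
least a certain constant times $q$. Let $M$ be the least number $2^L$, with
$L$ a multiple of $2^J$, that is at least
$\max\{N,(\kappa q\log^3(2q))^k\}$. If the constant $\kappa$ is large, then
Eq.~(\ref{eq:Qlarge}) holds, and $M$ exceeds any given constant. This $M$ has
the size stated in the theorem.

For $0\le x\le\lambda/m_{j-1}$, Lemma~\ref{lm:moment} shows that the negative
part of $1-xG_j$ has mean at most $E|xG_j|^p\le2^{-p}$. Its positive part,
normalized to mean one, is therefore a probability density within $2^{1-p}$ of
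$1-xG_j$ in the $L^1$ norm. Let $\hat F_0=F_0$. Define $\hat F_j$ by
Eq.~(\ref{eq:double}), with these densities on the tiles off the path and with
$\hat F_{j-1}$ on the tiles of the path. Then $\hat F_j$ is a probability
density. If $f_i$ and $\hat f_i$ are functions of the $i$-th tile and the
$\hat f_i$ are probability densities, then
\[
1+\Bigl\|\prod_i f_i-\prod_i\hat f_i\Bigr\|_1
\le\prod_i\bigl(1+\|f_i-\hat f_i\|_1\bigr)\,.
\]
By induction, $1+\|F_j-\hat F_j\|_1\le(1+2^{1-p})^{m_j^2}$, and hence
$\|F_J-\hat F_J\|_1\le4M^22^{-p}$.

Let $\phi\in[0,1]$ be the least fraction of zeros on a dyadic path of a square
array. If $\iota$ and the $z^{(b)}$ are dyadic paths on $[m]$, then
$bm+n\mapsto\iota(b)m+z^{(b)}(n)$ is a dyadic path on $[m^2]$. The last term
of Eq.~(\ref{eq:double}) has weight at most $1/\lambda$, so
$E[\hat F_j\phi]\le E[\hat F_{j-1}\phi]+1/\lambda$. Since
$E[\hat F_0\phi]=0$, we get $E[\hat F_J\phi]\le\eta/2$.

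We now apply Lemma~\ref{lm:exact} from the appendix to $F_J$ and $\hat F_J$,
with
\[
\Lambda=2M^3\,,\qquad\delta=2M^32^{-p}\,,\qquad\gamma=M^{-4k-4}\,.
\]
The function $F_J$ is $k$-flat by Lemma~\ref{lm:flat}. For large $M$ and
$|S|\le2k$, Lemma~\ref{lm:moment} gives $\|E_SF_J\|_p\le\Lambda/2$, so that
$E[\,|E_SF_J|\,;\,|E_SF_J|>\Lambda]\le\Lambda2^{-p}=\delta$. Since
$2^{-p}=M^{-6(k+1)^2}$, we also have $5M^{2k}\delta\le\gamma^{k+1}$. The lemma
provides a $k$-flat probability density at total variation distance at most
$2^{k+4}/M\le\eta/2$ from $\hat F_J$.

An $M\times M$ array with this density satisfies (A1), and the mean of $\phi$
is at most $\eta$. Let $z$ be a dyadic path that attains $\phi$. Among the
dyadic intervals of $N$ rows, keep one on which the expected number of zeros
on $z$ is smallest. These rows form an $(N,M,\log_2N)$-array.
\epf

\section{Lower Bounds on End-to-End Delays}\label{sec:lower}

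In this section $A_0(t)=r_0t$ for $t\ge0$, cross traffic has preemptive
priority, and every node is fed by the same one of the two sources of
Section~\ref{sec:model}. We first show that long bursts which follow each
other from node to node cause a large delay, even if the succession is
imperfect.

\medskip
\begin{lemma}{\sc Cascade of Bursts. }\label{lm:cascade}
Let $w=N\ell/4$ and $t\ge4w$. Let $s_1,\dots,s_N$ be times with
$s_1\in[t-3w,t-2w)$. Suppose that, with at most $m$ exceptions $n$, a long
burst starts at node $n$ at time $s_n$. If
\[
V:=m\ell+\sum_{n=2}^N|s_n-s_{n-1}-\ell|\le\frac{r_0w}C\,,
\]
then $W(t)>w$.
\end{lemma}

\pf Since $V<w$, we have $s_n\ge s_1+(n-1)\ell-V>0$. Let $t_0=s_1$ and
$t_n=\max\{t_{n-1},s_n+\ell\}$. If $n$ is not an exception, the time in
$[t_{n-1},t_n]$ during which node $n$ is not blocked is at most
$(s_n-t_{n-1})_+$. This is zero for $n=1$, and at most $|s_n-s_{n-1}-\ell|$
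for $n\ge2$. For an exception we add $\ell$. Using
$D_n(t_{n-1})\le D_{n-1}(t_{n-1})$ at every node, we find
\[
D_N(t_N)\le r_0s_1+CV\le r_0(s_1+w)<r_0(t-w)\,.
\]
The claim follows because $t_N\ge s_1+N\ell-V\ge t$.
\epf

\begin{lemma}{\sc From Arrays to Traffic. }\label{lm:transfer}
Let $\eta=r_0/(16C)$, $\ell\ge1$, $\Delta\ge1$ and $h=\eta\ell/\Delta$. Define
$q$ by $1/q=1-e^{-\nu_\ell h}$. If an $(N,M,\Delta)$-array exists for these
$\eta$ and $q$, then there are $N$ copies of the source, $k$-wise independent
and with jointly stationary and ergodic increments, such that for $w=N\ell/4$
and all $t\ge4w$,
\[
\P(W(t)>w)\ge\tfrac12\min\{1,\ \Delta N/M\}\,.
\]
\end{lemma}

\pf Take independent copies of the array, indexed by {\em frames}
$i\in\mathbb Z$, and an independent $U$ that is uniform on $[0,Mh)$. To row
$n\in\{1,\dots,N\}$ and column $z\in[M]$ of frame $i$, assign the time slot of
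length $h$ at node $n$ that begins at
\[
U+(n-1)\ell+(iM+z)h\,.
\]
Given the arrays, fill the slots independently. A slot with entry zero gets no
long burst. A slot with entry one gets a Poisson process of long bursts of
intensity $\nu_\ell$, conditioned to be nonempty. For the Pareto source, add
the sizes of the long bursts, and all other bursts, independently.

By (A1), given $U$, the inputs of any $k$ nodes are independent copies of the
source. This law does not depend on $U$, so the same holds without
conditioning. The bursts of all nodes form an i.i.d.\ sequence of frames with
a uniform shift, which is stationary and ergodic.

Call a frame good if its path has at most $2\eta N$ zeros. By (A3), this has
probability at least $1/2$. For a given frame, let $s_n$ be the start of the
first long burst in slot $(n,z_n)$, or the beginning of that slot if it has
none. In a good frame, (A2) gives
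\[
V\le2\eta N\ell+h(\Delta+1)N\le4\eta N\ell=r_0w/C\,.
\]
By Lemma~\ref{lm:cascade}, it suffices that some good frame has
$s_1\in[t-3w,t-2w)$. If $w\ge2Mh$, this interval contains a whole frame of
node~$1$ for every value of $U$, and the probability is at least $1/2$.
Otherwise it meets at most three frames. The expected number of good frames
with $s_1$ in the interval is at least $w/(2Mh)$, so the probability is at
least $w/(6Mh)=\Delta N/(24\eta M)\ge\Delta N/(2M)$.
\epf

\begin{theorem}{\sc Lower Bound. }\label{th:lower}
Fix $k\ge1$, and choose the session source (any $H$) or the Pareto source
($H=1/\alpha$). There is a constant $c>0$ such that, for every $N\ge2$ and
$w\ge N$, some network in $\Net(N,k)$ satisfies
\begin{equation}\label{eq:lower}
\P(W(t)>w)\ge\frac12\min\Bigl\{1,\ cNw^{-\beta}
+c\,\frac{N\,(w/N)^{-k\beta}}{(\log w)^{4k}}\Bigr\}
\qquad\text{for all }t\ge4w\,.
\end{equation}
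In this network, the through flow has constant rate $r_0$. The cross traffic
has priority, has jointly stationary and ergodic increments, and has at each
node the law of the chosen source, with a suitable $\ell$ in the case of the
session source. For $k\le3$, the factor $(\log w)^{4k}$ can be omitted.
\end{theorem}

\pf It suffices to obtain each of the two terms from a separate network. The
envelopes hold by Lemma~\ref{lm:sources}.

For the first term, take fully independent sources and $\ell=3w$. If a long
burst starts in $[t-3w,t-2w]$ at some node $n$, then
$D_N(t)\le D_n(t)=D_n(t-2w)\le r_0(t-2w)$. By Eq.~(\ref{eq:nu}), this has
probability
\begin{equation}\label{eq:indep}
1-e^{-N\nu_\ell w}\ge\tfrac12\min\{1,cNw^{-\beta}\}\,.
\end{equation}

For bounded $N$, the second term is at most a constant multiple of the first.
We may therefore assume that $N$ is large. We may also assume that $N$ is a
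power of two, since appending nodes with independent sources cannot reduce the
delay. Let $\ell=4w/N$. In Lemma~\ref{lm:transfer} we have, by
Eq.~(\ref{eq:nu}),
\[
q\le1+\frac1{\nu_\ell h}\lesssim\Delta\,(w/N)^\beta\,.
\]
For $k\le3$, take $\Delta=1$. Then Lemma~\ref{lm:three} gives
$M\lesssim(w/N)^{k\beta}$. For general $k$, take $\Delta=\log_2N$. Then
$\Delta\lesssim\log w$ and $\log(2q)\lesssim\log w$, and
Theorem~\ref{th:array} gives
\[
M\lesssim\max\bigl\{N,\ (w/N)^{k\beta}(\log w)^{4k}\bigr\}\,.
\]
For large $N$, the factor $\Delta$ exceeds the constant in this bound. In both
cases, Lemma~\ref{lm:transfer} yields the second term.
\epf

\section{Scaling of Worst-Case Delays}\label{sec:scaling}

Theorems~\ref{th:upper} and~\ref{th:lower} contain the same two terms, up to
logarithmic factors. We now read off their consequences for large delays and
for long paths.

\medskip\noindent
{\bf Large delays ($w\to\infty$). }
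Let $k\ge2$, and fix $N$. For sufficiently large $w$, the term $Nw^{-\beta}$
dominates, and the worst-case value of $\P(W(t)>w)$ lies between two constant
multiples of it. The constants do not depend on $N$. Thus the decay exponent
$\beta$ of \cite{LBC} cannot be improved, and in the far tail pairwise
independence is as good as full independence. An asymptotic analysis in $w$
does not see the second term at all.

\medskip\noindent
{\bf Long paths ($N\to\infty$). }
Let $w_{N,k}(\eps)$ be the infimum of all $w$ such that $\P(W(t)>w)\le\eps$
for all $t$ and all networks in $\Net(N,k)$. This is the best delay guarantee
that follows from the envelopes and from $k$-wise independence.

\medskip
\begin{corollary}{\sc Delay Quantiles. }\label{co:quantile}
Fix $k\ge1$ and $0<\eps<1/2$. For large $N$, with constants that may also
depend on $\eps$,
\[
\begin{array}{rcccll}
N^{\frac1\beta}&\lesssim&w_{N,k}(\eps)&\lesssim&N^{\frac1\beta}
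&\quad\text{if }\beta<1-1/k\,,\\[3pt]
N^{\frac1\beta}&\lesssim&w_{N,k}(\eps)&\lesssim&
N^{\frac1\beta}(\log N)^{\frac{2k-1}{k\beta}}
&\quad\text{if }\beta=1-1/k\,,\\[3pt]
N^{1+\frac1{k\beta}}(\log N)^{-\frac4\beta}&\lesssim&w_{N,k}(\eps)&\lesssim&
N^{1+\frac1{k\beta}}&\quad\text{if }\beta>1-1/k\,.
\end{array}
\]
For $k\le3$, the logarithm in the last line can be omitted. The same bounds
hold, with $\beta=\alpha-1$, if the class is restricted to networks with a
given Pareto source at every node.
\end{corollary}

\pf The inequality $1/\beta>1+1/(k\beta)$ is equivalent to $\beta<1-1/k$. If
$w$ is a large multiple of the right hand side, Theorem~\ref{th:upper} gives
$\P(W(t)>w)\le\eps$. If $w$ is a small multiple of the left hand side, then
$w\ge N$ for large $N$, and the minimum in Eq.~(\ref{eq:lower}) equals one.
\epf

\noindent
{\bf Comparison with full independence. }
A network with fully independent cross traffic belongs to $\Net(N,k)$ for
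every $k$. For $\beta<1$, Theorem~\ref{th:upper} with a large $k$ and
Eq.~(\ref{eq:indep}) show that the worst case over such networks is of order
$N^{1/\beta}$. By Corollary~\ref{co:quantile}, $k$-wise independence gives the
same exponent if and only if
\[
k\ge\frac1{1-\beta}\,,
\]
which for the Pareto source reads $k\ge1/(2-\alpha)$. For $\beta\ge1$, full
independence gives delays of at most $N^{1+o(1)}$, and no fixed $k$ achieves
this. Heavier tails thus require less independence. The reason is that the
largest single burst on the path then outweighs any cascade that can be hidden
from $k$ nodes.

\medskip\noindent
{\bf Example: }
The table lists the exponent of $N$ for Pareto cross traffic. The value
$\alpha=1.6$ is the one used in the numerical examples of \cite{LBC}. The
column for Eq.~(\ref{eq:LBC}) is the upper bound of that paper, and all other
exponents are exact, rounded to two decimals.
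\begin{center}
\begin{tabular}{c|c|ccccc|c}
$\alpha$&Eq.~(\ref{eq:LBC})&$k=1$&$k=2$&$k=3$&$k=4$&$k=10$&independent\\\hline
$1.4$&$6.00$&$3.50$&$2.50$&$2.50$&$2.50$&$2.50$&$2.50$\\
$1.6$&$4.33$&$2.67$&$1.83$&$1.67$&$1.67$&$1.67$&$1.67$\\
$1.9$&$3.22$&$2.11$&$1.56$&$1.37$&$1.28$&$1.11$&$1.11$
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:conclusion}

For every fixed $k$, we have found the exponent with which worst-case delays
of a fluid flow grow along a path with $k$-wise independent \htss\ cross
traffic. The lower bound is realized by compound Poisson Pareto sources. It
therefore limits every method of analysis that uses only the joint laws at $k$
nodes, whether or not the method is based on envelopes.

Several questions remain. We have not determined the logarithmic factors when
$\beta=1-1/k$, or when $k\ge4$ and $\beta>1-1/k$. Our constants grow quickly
with $k$, and the results do not address orders of independence that grow with
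$N$. The couplings are worst cases that depend on $N$ and $w$, and we make no
claim that they arise in practice. Finally, the lower bound uses priority for
cross traffic, and it would be interesting to know the exponent under FIFO
scheduling.

\appendices
\section{Technical Lemmas}

We use the notation of Section~\ref{sec:array}. The first lemma is a form of
the hypercontractive inequality for global functions of Keevash, Lifshitz,
Long and Minzer \cite{KLLM}. We include a proof, since we need the dependence
on $p$.

\medskip
\begin{lemma}\label{lm:hyper}
For every even integer $p\ge2$ and every function $f$ of the array,
\[
\|f\|_p^2\le\max_\y\ q^{|\y|}\sum_{\z\supseteq\y}c_f(\z)^2\,(8p^2q)^{|\z|}\,.
\]
\end{lemma}

\pf A single variable $\psi$ satisfies $E\psi=0$, $E\psi^2\le q$ and
$|\psi|\le q$. For vectors $u,v$ in a Euclidean space, Taylor's formula gives
\[
E|u+\psi v|^p\le|u|^p+\tfrac12p^2q\,|v|^2\bigl(|u|+q|v|\bigr)^{p-2}\,.
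\]
The last factor is at most $e|u|^{p-2}$ if $pq|v|\le|u|$, and at most
$(2pq|v|)^{p-2}$ otherwise. With $\kappa=4p^2q$, both cases imply
\begin{equation}\label{eq:onevar}
E|u+\psi v|^p\le\bigl(|u|^2+\kappa|v|^2\bigr)^{p/2}
+q^{-1}\bigl(q\kappa|v|^2\bigr)^{p/2}\,.
\end{equation}
Let $V_\y(f)=q^{|\y|}\sum_{\z\supseteq\y}c_f(\z)^2\kappa^{|\z|}$. We claim that
\[
Ef^p\le\sum_\y q^{-|\y|}\,V_\y(f)^{p/2}\,.
\]
This is clear for a constant, and we use induction on the number of variables.
Write $f=f_0+\psi_of_1$, where $f_0$ and $f_1$ do not involve position $o$.
For fixed $\psi_o$, apply the claim to the other variables. Each $V_\y$ is the
squared Euclidean norm of a vector of weighted coefficients, so we can then
average over $\psi_o$ with Eq.~(\ref{eq:onevar}). The claim follows, because
for $o\notin\y$,
\[
V_\y(f)=V_\y(f_0)+\kappa V_\y(f_1)\,,\qquad
V_{\y\cup\{o\}}(f)=q\kappa V_\y(f_1)\,.
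\]
Let $V^*$ be the right hand side in the lemma. Then $V_\y(f)\le V^*$ for all
$\y$, and
$\sum_\y q^{-|\y|}V_\y(f)=\sum_\z c_f(\z)^2(2\kappa)^{|\z|}\le V^*$. Hence
$Ef^p\le(V^*)^{p/2}$.
\epf

The second lemma turns approximate into exact independence. For single bits, a
result of this kind is due to Alon, Goldreich and Mansour \cite{AGM}. A row
takes exponentially many values, so we need a bound that does not depend on
their number. We obtain it from an additional assumption on sets of $2k$ rows.

\medskip
\begin{lemma}\label{lm:exact}
Consider arrays with $M\ge2k$ rows. Let $F$ be $k$-flat, and let $\hat F$ be a
probability density. Assume that, for some $\Lambda\ge1$, $\delta>0$ and
$0<\gamma<1$ with $5M^{2k}\delta\le\gamma^{k+1}$,
\[
\|F-\hat F\|_1\le\delta\,,\qquad
E\bigl[\,|E_SF|\,;\,|E_SF|>\Lambda\bigr]\le\delta\quad\text{for all }|S|\le2k\,.
\]
Then there is a $k$-flat probability density whose total variation distance
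from $\hat F$ is at most $2^{k+3}M^{4k}\Lambda\gamma$.
\end{lemma}

\pf There are at most $M^{2k}$ sets of at most $2k$ rows. Let $U=\hat F$ on
the event that $E_S\hat F\le2\Lambda$ for all these sets, and $U=0$ elsewhere.
Then $E_SU\le2\Lambda$ for $|S|\le2k$. We have
$E_S\hat F\le|E_SF|+E_S|F-\hat F|$, and for $x,y\ge0$,
\[
(x+y)\one\{x+y>2\Lambda\}\le2x\,\one\{x>\Lambda\}+2y\,.
\]
So each set $S$ removes a mass of at most $4\delta$ from $\hat F$. The error
$Z=|F-U|$ therefore satisfies $EZ\le5M^{2k}\delta\le\gamma^{k+1}$.

For $|T|\le k$, let ${\cal B}_T$ be the event $\{E_TZ>\gamma^{k+1-|T|}\}$.
Note that ${\cal B}_\emptyset$ is empty. Let ${\cal B}$ be the union of these
events, and set
\[
V=U\,\one_{{\cal B}^c}+\one_{\cal B}\,.
\]
We claim that, at every point,
\begin{equation}\label{eq:sup}
|E_SV-1|\le4M^{2k}\Lambda\gamma\qquad(|S|\le k)\,.
\end{equation}
Fix the values of the rows $S$. If ${\cal B}_T$ occurs for some
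$T\subseteq S$, then $E_SV=1$. Suppose that it does not. Then
$|E_SU-1|\le E_SZ\le\gamma$. For $T\not\subseteq S$, the independence of the
rows under the reference law and Markov's inequality give
\[
E_S\one_{{\cal B}_T}\le\frac{E_{S\cap T}Z}{\gamma^{k+1-|T|}}
\le\gamma^{|T|-|S\cap T|}\le\gamma\,,\qquad
E_S\bigl[U\one_{{\cal B}_T}\bigr]
=E_S\bigl[\one_{{\cal B}_T}\,E_{S\cup T}U\bigr]\le2\Lambda\gamma\,.
\]
Summing over $T$ proves Eq.~(\ref{eq:sup}).

Let $\zeta=2^{k+2}M^{4k}\Lambda\gamma$ and
\[
g={\sf P}_k(V-1)=\sum_{|S|\le k}\ \sum_{T\subseteq S}
(-1)^{|S\setminus T|}\,E_T(V-1)\,.
\]
By Eq.~(\ref{eq:sup}), $|g|\le\zeta$. The function
$Y=(V+\zeta-g)/(1+\zeta)$ is therefore nonnegative, and ${\sf P}_kY=1$. Both
$Y$ and $\hat F$ are at least $U\one_{{\cal B}^c}/(1+\zeta)$. The estimates
above with $S=\emptyset$ give $E[U\one_{{\cal B}^c}]\ge1-\zeta$. Hence
$E\min\{Y,\hat F\}\ge1-2\zeta$, which is the claim.
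\epf

\end{document}
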